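# The Price of Diversity in Kemeny Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

One optimal Kemeny ranking can be computed in time single-exponential in the unanimity width $w$ of the votes. For $r$ distinct optimal rankings of maximum Kendall-Tau diversity, the best known bound is $(w!)^{O(r)}$, due to Arrighi, Fernau, Lokshtanov, de Oliveira Oliveira and Wolf. We ask whether each further ranking really costs a factorial, and find that the answer changes around $r=w$. Assuming the Exponential Time Hypothesis and ignoring polynomial factors, the problem takes time

- $2^{\Theta(rw\log w)}$ when $r\le w/\log w$ and $r\equiv 2\pmod 4$;
- $2^{\Theta(rw)}$ when $w\log w\le r\le 2^{\alpha w}$, for a constant $\alpha>0$.

Both lower bounds hold for linearly ordered votes. The first also holds for a single partial vote, where finding an optimal ranking is trivial. Its case $r=2$ is a tight bound for the linear extension diameter of a partial order, parameterized by the pathwidth of its cocomparability graph.

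## 1 Introduction

An optimization problem often has many equally good solutions, and the choice among them depends on considerations that were never part of the input. It is then more useful to return several solutions that differ substantially. For rank aggregation under Kemeny's rule [12], this means returning $r$ good rankings with a large sum of pairwise Kendall-Tau distances.

Arrighi et al. [2] proved that this task is fixed-parameter tractable. Their structural parameter is the *unanimity width* $w$, the pathwidth of the graph of candidate pairs that the voters do not order unanimously. Up to polynomial factors, their algorithm finds $r$ diverse optimal rankings in time $(w!)^{O(r)}$. They also point out that time $2^{O(w)}$ suffices for one ranking.

Running $r$ copies of the single-solution algorithm side by side would cost only $2^{O(rw)}$. For problems such as Vertex Cover under Hamming distance, such a product construction does solve the diverse version [4]. The factorial in [2] arises because each of the $r$ solutions remembers the order of its most recent candidates. This leads to our question.

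> Does Kendall-Tau diversity force us to pay $w!$ for each ranking?

### 1.1 Our Contribution

Under the Exponential Time Hypothesis (ETH), the factorial is necessary for few rankings, already for two. For many rankings it can be avoided. The table gives the logarithm of the running time, with polynomial factors ignored.

| Number of rankings | Upper bound of [2] | Our upper bound | Our lower bound (ETH) |
|---|---|---|---|
| $r\le w/\log w$ | $O(rw\log w)$ | $O(rw\log w)$ | $\Omega(rw\log w)$ if $r\equiv2 \pmod 4$ |
| $w/\log w<r<w\log w$ | $O(rw\log w)$ | $O(\min\{r,w\}\,w\log w)$ | $\Omega(w^2+rw)$ if $r\equiv2 \pmod 4$ |
| $w\log w\le r\le2^{\alpha w}$ | $O(rw\log w)$ | $O(rw)$ | $\Omega(rw)$ |

The upper bounds are Theorem 3, and the precise form of the lower bounds is Corollary 9. The bound $\Omega(rw)$ holds for all $3\le r\le 2^{\alpha w}$. In the middle row, and for the other residues of small $r$, a gap of at most a factor $O(\log w)$ remains.

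All lower bounds hold for linear votes and exactly optimal solutions. The bound in the first row also holds for one partial vote. There every linear extension of the vote is optimal, so all the difficulty comes from diversity.

The main obstacle is that a single ranking passes only $O(w)$ bits of relevant information across any position. A reduction that needs $rw\log w$ bits must therefore store them in the relation between the solutions. In our instances the solutions split into two halves, and diversity pushes each half to disagree internally as evenly as possible. Since $r/2$ is odd, each pair retains a majority of one vote. These majorities form a tournament, which the two halves hand back and forth along the instance. The tournament holds a truth assignment, and the instance checks it clause by clause.

The algorithm uses the same feature of the objective. Diversity depends only on how many solutions order each pair in each direction, and for large $r$ these counts are cheaper to store than $r$ orders.

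### 1.2 Related Work

Kemeny aggregation is NP-hard [3], even for three votes [15, 17]. Under ETH it has no algorithm subexponential in the number of candidates [1]. This gives $2^{\Omega(w)}$, the only earlier lower bound in terms of $w$ that we know of. De, Mittal, Dey and Misra [7] showed that finding $r$ *distinct* optimal rankings costs little more than finding one. They remarked on the contrast with the running time of [2]. Our results show that, under ETH, this contrast is inherent.

The maximum distance between two linear extensions of a partial order is its *linear extension diameter*, introduced by Felsner and Reuter [9]. Brightwell and Massow [5] proved that computing it is NP-hard. We use the device from these papers of simulating weights by chains. Cameron, Charmot and Pulaj [6] compute two most distant optimal rankings by integer programming.

Lower bounds of the form $2^{\Omega(k\log k)}$ were developed by Lokshtanov, Marx and Saurabh [14]. Kim and Gonçalves [13] obtained one for ordering constraints of arity four. Like them, we encode values by positions in an order, but the Kemeny objective supplies only constraints of arity two. Building margins from pairs of almost opposite orders goes back to McGarvey [16]. The second case of Lemma 5 is a bipartite variant of the theorem of Erdős and Moser [8] that $O(k/\log k)$ voters induce any tournament on $k$ vertices. We use their building block and give a short direct proof.

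## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. For a statement $Q$, the value $[Q]$ is $1$ if $Q$ holds and $0$ otherwise. Logarithms are binary.

A *ranking* is a linear order, and $x<y$ means that $x$ comes first. An *ideal* of a partial order $\rho$ is a downward closed set. The *cocomparability graph* of $\rho$ joins the incomparable pairs.

A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that every edge lies in a bag and every vertex lies in a nonempty interval of bags. Its width is the largest bag size minus one, and the *pathwidth* is the minimum width. If the cocomparability graph of $\rho$ has pathwidth $w$, then it has a *consistent* decomposition of width $w$ [1, 10]. This means that $y<_\rho x$ whenever all bags containing $y$ precede all bags containing $x$.

The *size* of a 3-CNF formula is its number of variables plus its number of clauses. By the sparsification lemma [11], ETH implies that for some $\gamma_0>0$, satisfiability of formulas of size $N$ cannot be decided in time $O(2^{\gamma_0N})$.

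## 3 The Diverse Kemeny Rank Aggregation Problem

Let $\Pi$ be a list of $m$ partial orders, called *votes*, on a set $C$ of $n$ candidates. Let $\nu(x,y)$ be the number of votes with $x<y$. The *margin* of $(x,y)$ is $\nu(x,y)-\nu(y,x)$. The *score* of a ranking $\pi$ is $\sum_{x<_\pi y}\nu(y,x)$, and $\pi$ is *optimal* if its score is minimum. The *unanimity order* $\rho$ is the intersection of the votes. The *unanimity width* is the pathwidth of the cocomparability graph of $\rho$.

The Kendall-Tau distance of two rankings is the number of pairs they order differently. The *diversity* of $\pi_1,\dots,\pi_r$ is the sum of their $\binom r2$ distances. If $n_{xy}$ of these rankings put $x$ before $y$, then the diversity equals
$$\sum_{\{x,y\}}f(n_{xy}),\qquad\text{where } f(a)=a(r-a).\tag{1}$$

> **Problem name:** Diverse-KRA
>
> **Given:** A list $\Pi$ of votes and non-negative integers $r,\delta,d$.
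>
> **Output:** Are there $r$ distinct linear extensions of $\rho$, each with score at most $\delta$ above the optimum, whose diversity is at least $d$?

This is the problem solved in [2] with scatteredness $1$, in time $(w!(\delta+1))^{O(r)}(nm)^{O(1)}$.

The restriction to extensions of $\rho$ has no effect when $\delta<m$. Indeed, if $x<_\rho y$, then $\nu(z,x)\le\nu(z,y)$ and $\nu(y,z)\le\nu(x,z)$ for all $z$. So if a ranking puts $y$ before $x$, exchanging the two lowers its score by at least $m$.

**Weights and repetitions.** In reductions it is convenient to give each candidate a positive integer weight $\omega(x)$, written in unary. The *weighted* score and diversity count a pair $\{x,y\}$ with multiplicity $\omega(x)\omega(y)$. Let $\mathrm{Div}_r(\Pi,\omega)$ be the maximum weighted diversity of $r$ rankings of minimum weighted score, with repetitions allowed. The *expansion* of $(\Pi,\omega)$ replaces each $x$, in every vote, by the same chain of $\omega(x)$ copies.

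**Lemma 1.** *Let $\Pi$ consist of one partial vote or of an even number of linear votes. Suppose that its expansion has unanimity width at most $w$, where $w\ge1$, and let $r\ge2$. The question whether $\mathrm{Div}_r(\Pi,\omega)\ge d$ reduces, in time polynomial in the input size and $r$, to Diverse-KRA with $\delta=0$, the same $r$, the same kind of votes, and unanimity width at most $w$.*

*Proof.* Choose a uniformly random copy of each candidate, independently. The score of a ranking of the expansion is the expected weighted score of the induced ranking, plus $m$ for each inverted pair within a chain. Hence an optimal ranking keeps the chains in order and always induces a ranking of minimum weighted score. The diversity of $r$ optimal rankings is the expected weighted diversity of the induced ones. Conversely, expanding rankings preserves score and diversity. So the maximum diversity in the expansion, with repetitions allowed, is $\mathrm{Div}_r(\Pi,\omega)$.

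Now append $r$ new pairs of candidates, one pair after another, to every vote. Make each pair incomparable in the partial vote, or order it each way in half of the linear votes. Optimal rankings may orient these pairs freely, and the pairs add at most $r\lfloor r^2/4\rfloor$ to the diversity. This bound is attained if the $j$th ranking reverses pairs $j,\dots,j+\lfloor r/2\rfloor-1$ modulo $r$. That choice also makes the rankings distinct. Use the target $d+r\lfloor r^2/4\rfloor$. ∎

## 4 A Faster Algorithm for Many Solutions

For $0\le t\le n$, let $F_t$ be the intersection and $G_t$ the union of all ideals of $\rho$ of size $t$. Every ideal of size $t+1$ contains one of size $t$, and every ideal of size $t<n$ extends to one of size $t+1$. So both sequences increase with $t$. They are easy to compute: $x\in G_t$ if and only if $|\{y:y\le_\rho x\}|\le t$, and $x\in F_t$ if and only if $|\{y:y\ge_\rho x\}|>n-t$.

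**Lemma 2.** *If the unanimity width is at most $w$, then $|F_t|\ge t-w-1$ and $|G_t|\le t+w+1$.*

*Proof.* Take a consistent decomposition $B_1,B_2,\dots$ of width at most $w$. Put $U_p=B_1\cup\dots\cup B_p$ and $L_p=U_p\setminus B_p$. Both sequences increase with $p$.

For an ideal $I$ of size $t\ge1$, let $p$ be minimal with $I\subseteq U_p$. Some $x\in I$ first appears in $B_p$, and by consistency all of $L_p$ lies below $x$. Thus $L_p\subseteq I\subseteq U_p$, which gives $|L_p|\ge t-w-1$ and $|U_p|\le t+w+1$. The smallest $p$ arising in this way satisfies $L_p\subseteq F_t$, and the largest satisfies $G_t\subseteq U_p$. ∎

**Theorem 3.** *For $w\ge2$, Diverse-KRA on partial votes of unanimity width at most $w$ can be solved in time*
$$2^{O(rw+\min\{r,w\}\,w\log w)}\,(\delta+1)^r\,(nm)^{O(1)}.$$

*Proof.* We build the $r$ rankings in parallel, one position at a time, and require them to be lexicographically increasing. We may assume $\delta\le mn^2$.

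Appending $x$ to a prefix with element set $S$ costs $\sum_{y\notin S\cup\{x\}}\nu(y,x)$. By Lemma 2 there are at most $2^{2w+2}$ ideals of each size, so a shortest-path computation finds the cheapest prefix for each ideal. The *excess* of a prefix is its cost minus the cheapest cost for the same set. Excess never decreases when a prefix is extended. For a whole ranking it is the difference from the optimal score. We therefore discard prefixes of excess above $\delta$.

Consider $r$ prefixes of length $t$, with element sets $S_1,\dots,S_r$. For $x\neq y$, let $M_t(x,y)$ be the number of these prefixes that contain $x$ and do not have $y$ before $x$. Put $Z_t=G_t\setminus F_t$. The *state* of the prefixes consists of

1. the sets $S_i$ and the excesses;
2. for each $i<r$, a bit recording whether prefixes $i$ and $i+1$ differ;
3. the restriction of $M_t$ to $Z_t\times Z_t$.

The state determines $M_t(x,y)$ for all $x,y\notin F_t$. The value is $0$ if $x\notin G_t$, it is $|\{i:x\in S_i\}|$ if $y\notin G_t$, and otherwise it is stored. If $x\in F_t$, then $n_{xy}=M_t(x,y)$ in every completion. For each reachable state we keep the maximum contribution to (1) of the pairs that meet $F_t$.

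A transition chooses elements $x_i\notin S_i$ such that each $S_i\cup\{x_i\}$ is an ideal. Whenever prefixes $i$ and $i+1$ are still equal, we require $x_i\le x_{i+1}$ in a fixed order of $C$. For distinct $x,y\notin F_t$ we have
$$M_{t+1}(x,y)=M_t(x,y)+|\{i:x_i=x,\ y\notin S_i\}|.$$
We add $f(M_{t+1}(x,y))$ once for each pair $\{x,y\}$ disjoint from $F_t$ with $x\in F_{t+1}$. The new state and the added value depend only on the old state and the $x_i$, so keeping maxima is correct. At $t=n$ we accept if some state with all bits set has value at least $d$.

Let $z=2w+2$, so that $|Z_t|\le z$. Items 1 and 2 take at most $(2^{z+1}(\delta+1))^r$ values. Item 3 takes at most $(r+1)^{z^2}$ values. Given the $S_i$, it also takes at most $(z!)^r$ values, because it is determined by the orders on the sets $S_i\cap Z_t$. Each state has at most $(z+1)^r$ transitions. Finally, $\log(r+1)\le\log w+(r+1)/w$ gives $(r+1)^{z^2}=2^{O(w^2\log w+rw)}$. ∎

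## 5 A Factorial Lower Bound for Few Solutions

**Theorem 4.** *There is a constant $\alpha>0$ with the following property. Let $w$ be sufficiently large, let $r\equiv2\pmod4$, and let $\Phi$ be a 3-CNF formula of size at most $\alpha\min\{rw\log w,w^2\}$. In time $(rw)^{O(1)}$ one can construct an instance of Diverse-KRA with $r$ solutions, $\delta=0$ and unanimity width at most $w$ that is a YES-instance if and only if $\Phi$ is satisfiable. The instance can be chosen to have one partial vote, or to have only linear votes.*

We prove the theorem in four steps. Throughout this section, $h=r/2$ is odd.

### 5.1 Storing an Assignment in a Tournament

A tournament on a set $K$ is *$h$-realizable* if there are $h$ linear orders on $K$ such that, for each arc $a\to b$, exactly $(h+1)/2$ of them put $a$ before $b$. A *literal* is a statement "$a\to b$" with $a\ne b$. A *check* is a list of seven literals. A tournament satisfies a check if it makes at least one of the literals true and at least one false.

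**Lemma 5.** *There is a constant $\beta>0$ with the following property. Given a sufficiently large $k$ and a 3-CNF formula $\Phi$ of size at most $\beta\min\{hk\log k,k^2\}$, one can construct in time $(hk)^{O(1)}$ a set $K$ with $k\le|K|\le2k+2$ and a list $\Psi$ of checks such that:*

1. *if some tournament on $K$ satisfies $\Psi$, then $\Phi$ is satisfiable;*
2. *if $\Phi$ is satisfiable, then some $h$-realizable tournament satisfies $\Psi$.*

*Proof.* Put $\ell=\lfloor\frac14\log k\rfloor$ and $L=2^\ell$. The set $K$ consists of a set $A$ of size $k$, blocks $B_1,\dots,B_g$ of total size at most $k$, and two elements $u,u'$. For $x\in A$ and $j\in[g]$, the arcs between $x$ and $B_j$ will store a word of $\ell$ bits. In both cases below, $gk\ell=\Omega(\min\{hk\log k,k^2\})$. So for small $\beta$, each variable of $\Phi$ can be given its own bit.

We will express that the stored assignment satisfies $\Phi$ by disjunctions of at most six literals. To turn a disjunction into a check, pad it to six literals by repetition and add $u'\to u$. Reversing all arcs preserves checks, so in statement 1 we may assume $u\to u'$. The checks are then equivalent to the disjunctions. For statement 2, we show that every assignment is stored by an $h$-realizable tournament with $u\to u'$.

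*Case 1: $h\le\sqrt k$.* Let $g=(h+1)/2$ and $B_j=\{b_{j,1},\dots,b_{j,L-1}\}$. A word $s\in\{0,\dots,L-1\}$ is stored by having $b_{j,i}\to x$ exactly for $i\le s$. Disjunctions of two literals enforce that $b_{j,i+1}\to x$ implies $b_{j,i}\to x$. The statement that a word differs from $s$ is then a disjunction of at most two literals. A clause of $\Phi$ involves at most three words. We exclude each of the at most $L^3$ falsifying combinations by one disjunction.

Given an assignment, choose for each $j$ an order $\sigma_j$ on $A\cup B_j$ that induces the required arcs between $A$ and $B_j$. Let $R_j$ be a list of the remaining elements, starting with $u,u'$. A bar denotes reversal. Take the order $R_1\sigma_1$ and, for each $j\ge2$, the two orders
$$\sigma_j\,R_j\qquad\text{and}\qquad\overline{R_j}\ \ \overline{\sigma_j|_A}\ \ \overline{\sigma_j|_{B_j}}.$$
These two agree exactly on the pairs $(x,b)\in A\times B_j$ with $x<_{\sigma_j}b$. The first order has $B_j$ before $A$ for all $j\ge2$. So the $2g-1=h$ orders have all margins $\pm1$ and induce the required arcs.

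*Case 2: $h>\sqrt k$.* Let $g=\min\{\lfloor(h-1)/4\rfloor,\lfloor k/\ell\rfloor\}$, so that $\sqrt k/5\le g\le k$. Let $|B_j|=\ell$. Each arc between $A$ and a block stores one bit, and the disjunctions are the clauses of $\Phi$.

We claim that there are sets $Q_{j,t}\subseteq B_j$, for $j\in[g]$ and $t\in[2g]$, with the following property. For every choice of sets $S_j\subseteq B_j$, some injection $\theta:[g]\to[2g]$ satisfies $Q_{j,\theta(j)}=S_j$ for all $j$.

Choose the $Q_{j,t}$ uniformly and independently. If the property fails, Hall's theorem gives a set $J$ of some size $i\ge1$, sets $S_j$ for $j\in J$, and a set $U\subseteq[2g]$ of size $i$, such that $Q_{j,t}\ne S_j$ for all $j\in J$ and $t\notin U$. The probability of this is at most
$$\sum_{i=1}^g g^iL^i(2g)^i(1-1/L)^{ig}\le\sum_{i\ge1}\bigl(2g^2Le^{-g/L}\bigr)^i.$$
Since $g/L\ge k^{1/4}/5$, this is less than $1$ for large $k$, which proves the claim. The reduction itself never needs these sets.

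Given an assignment, let $\theta_x$ be an injection for the required out-neighbourhoods of $x\in A$ in the blocks. For fixed $t$, the sets $A_{j,t}=\{x:\theta_x(j)=t\}$ are disjoint. Regard all sets as lists, and let $R$ list the remaining elements. The two orders
$$A_{1,t}\,Q_{1,t}\cdots A_{g,t}\,Q_{g,t}\,R\qquad\text{and}\qquad\overline R\ \ \overline{A_{g,t}}\ \overline{Q_{g,t}}\cdots\overline{A_{1,t}}\ \overline{Q_{1,t}}$$
agree exactly on $\bigcup_jA_{j,t}\times Q_{j,t}$. As $t$ varies, these sets partition the required arcs from $A$ to the blocks. Add one order that lists $u,u'$, then the blocks, then $A$. The resulting $4g+1$ orders have all margins $\pm1$ and induce the required arcs. Pad to $h$ orders with pairs of opposite orders. ∎

### 5.2 Carrying the Tournament by Diversity

We now build a bipartite network. Each node is a *row* or a *column*, and has a *time* and a set of *labels*. Put $D=40$ and $T=D(|\Psi|+5)$.

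**Nodes.** For each $t\in\{0,\dots,T\}$ there is a *main node* with time $t$ and label set $K$. It is a row if $t$ is even and a column if $t$ is odd.

For each check $(l_1,\dots,l_7)$ we take five disjoint triangles, whose *corners* are named
$$(l_1,l_2,y_1),\quad(\bar y_1,l_3,y_2),\quad(\bar y_2,l_4,y_3),\quad(\bar y_3,l_5,y_4),\quad(\bar y_4,l_6,l_7).$$
This is the usual splitting of a not-all-equal clause. The $l_i$ are not all equal if and only if we can give opposite truth values to each $y_i$ and $\bar y_i$ so that no triangle has three equal corners.

Join $y_i$ to $\bar y_i$, and subdivide each of the 19 edges once. The 15 corners are columns with distinct even times. The 19 subdivision nodes are rows with distinct odd times. All of these nodes have label set $\{0,1\}$. Each check uses its own interval of $D$ times within $[T-1]$. Thus distinct rows have distinct times, and so do distinct columns.

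**Cells.** A *cell* joins a row to a column and consists of *tokens*. Each token has a label at each of its two nodes. There are three kinds of cells.

- Consecutive main nodes are joined by a cell with one token for each $a\in K$, labelled $a$ at both ends.
- Each half of a subdivided edge is a cell with two tokens. On one half they are labelled $(0,0)$ and $(1,1)$. On the other half they are labelled $(0,1)$ and $(1,0)$.
- A corner for a literal $a\to b$ is joined to the main node of the same time by a *tap*. Its two tokens are labelled $a,b$ at the main node and, respectively, $0,1$ at the corner.

Write $\mathrm{row}(x)$ and $\mathrm{col}(x)$ for the times of the nodes of a token $x$. They differ by at most $D$. Each row has at most $2|K|+2$ tokens.

Order the cells at a node by the time of their other end. The tokens with a given label at that node, in this order, form a *thread*. At a main node with a tap, the tap lies between the other two cells.

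A *row ranking* is a ranking of the tokens that is sorted by $\mathrm{row}$ and respects the threads at rows. It automatically respects the threads at columns. *Column rankings* are defined symmetrically. A *split tuple* consists of $h$ row rankings and $h$ column rankings.

**Lemma 6.** *One can compute in polynomial time an integer $d_0\ge0$ such that:*

1. *if a split tuple has diversity at least $d_0$, then some tournament satisfies $\Psi$;*
2. *if an $h$-realizable tournament satisfies $\Psi$, then some split tuple has diversity $d_0$.*

*Proof.* We group the terms of (1). A pair of tokens with no common node, or in a common thread, contributes the same amount in every split tuple. A pair within a cell contributes at most $f(h)$, with equality exactly when $h$ rankings order it each way.

Every other pair has exactly one common node and different labels there. Call such a pair *inverted* if the token from the later cell comes first. At a row, only the $h$ row rankings can invert it, and symmetrically at a column. Write $a_e$ for the token with label $a$ in cell $e$. We partition these pairs into *couples*, as follows.

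- Let $e<e'$ be cells that both contain all labels of the node, and let $a\ne b$ be labels. Then $\{a_e,b_{e'}\}$ and $\{b_e,a_{e'}\}$ form a couple.
- Let a main node have cells $e^-<e<e^+$, where $e$ is a tap. For each token $a_e$ and each label $b\ne a$, the pairs $\{a_e,b_{e^-}\}$ and $\{a_e,b_{e^+}\}$ form a couple.

No ranking inverts both pairs of a couple, since that would close a cycle with the threads. A couple therefore contributes $f(n_1)+f(n_2)$ with $n_1+n_2\le h$. The function $f$ is concave and strictly increasing on $[0,h]$. So the contribution is at most $f(\frac{h-1}2)+f(\frac{h+1}2)$, and equality implies $n_1+n_2=h$.

The *loss* of a couple, or of a pair within a cell, is the amount by which it falls short of its bound. It is a non-negative integer. Let $d_0$ be the sum of all constant contributions and all bounds, minus the number of triangles. Every triangle contains cells, so $d_0\ge0$. A split tuple has diversity at least $d_0$ exactly when its total loss is at most the number of triangles.

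*Proof of 1.* Consider two tokens of a cell. At the row, their *winner* is the one that comes first in most row rankings. At the column, it is the one that comes last in most column rankings. We use two facts.

- **(A)** If the pair has no loss, it has the same winner at both ends. Indeed, the numbers of row rankings and column rankings that put a given token first sum to $h$.
- **(B)** If the couple $\{a_e,b_{e'}\},\{b_e,a_{e'}\}$ has no loss, then at its node the same one of the labels $a,b$ wins in $e$, in $e'$, and in every cell between them that contains both. Indeed, each of the $h$ relevant rankings has $a_{e'}<b_e$ or $b_{e'}<a_e$.

Charge to each subdivided triangle the losses of its six cells and of all couples at its six nodes. No loss is charged twice. Labels are exchanged three times around a triangle, so (A) and (B) show that its charge is at least $1$. Hence each triangle is charged exactly $1$, and there is no other loss.

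By (A) and (B), the winners at all main nodes now form one tournament on $K$. At a corner, at least two of the three couples have no loss, so the same label wins in all three cells. Call the corner true if this label is $0$. By (A) at the taps, each literal corner has the value of its literal in the tournament.

A subdivided edge with no loss in its two cells or at its middle node joins corners of opposite values. So $y_i$ and $\bar y_i$ are opposite. A triangle with three equal corners would be charged at least $3$. Therefore every check is satisfied.

*Proof of 2.* Give all main nodes the given tournament. Give the literal corners their truth values, and extend these so that each $y_i$ is opposite to $\bar y_i$ and no triangle is constant. Give each subdivision node the value of the corner on its label-preserving half. A truth value specifies a tournament on $\{0,1\}$, which is $h$-realizable.

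At each node take $h$ orders realizing its tournament, and reverse them if the node is a column. In the $i$th row ranking, list the threads of each row one after another, following that row's $i$th order. Do the same for columns.

Every couple then has inversion counts $\frac{h-1}2$ and $\frac{h+1}2$, and hence no loss. A pair within a cell has count $h$ if the tournaments at its ends agree on it. Otherwise it has count $h\pm1$ and loss $1$. The latter happens exactly once per triangle, on the unique side whose corners are equal. ∎

### 5.3 One Partial Vote

It remains to force the solutions to form a split tuple. Add a chain $z_0<z_1<\dots<z_{T+4D}$. Let $P$ be generated by this chain, all threads, and the following relations for tokens $x,y$:
$$z_{\mathrm{row}(x)}<x<z_{\mathrm{col}(x)+4D},\qquad\qquad x<y\ \text{ if }\ \mathrm{row}(y)>\mathrm{row}(x)+2D.$$
The last condition implies $\mathrm{col}(y)>\mathrm{col}(x)$.

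*Lift* a row ranking by placing row $t$ directly after $z_t$. Lift a column ranking by placing column $t$ directly before $z_{t+4D}$. Both kinds of lift respect all generating relations, so $P$ is a partial order.

Call $(x,z_i)$ *open* if $\mathrm{row}(x)<i<\mathrm{col}(x)+4D$. All other pairs of a token and a chain element are comparable in $P$. For an open pair $p=(x,z_i)$, let $I_p=[x<z_i]$. A linear extension of $P$ is a lifted row ranking exactly when all $I_p$ equal $1$. It is a lifted column ranking exactly when all $I_p$ equal $0$.

A *step* $(p,p')$ consists of two open pairs, either of the form $((x,z_i),(x,z_{i+1}))$, or of the form $((y,z_i),(x,z_i))$ with $x<_Py$. Every linear extension satisfies
$$I_p\le I_{p'}\quad\text{for each step }(p,p').\tag2$$

The steps, viewed as undirected edges, connect all open pairs. Those of the first kind connect the open pairs of each token. If $2D+1\le\mathrm{row}(y)-\mathrm{row}(x)\le2D+4$, a step of the second kind links $x$ and $y$ at $i=\mathrm{row}(y)+1$. All even rows are nonempty and $T\ge5D$, so every token is linked to all tokens of some even row. Finally, even rows $t$ and $t+2$ are both linked to row $t+2D+4$ or both to row $t-2D-2$.

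Let $P$ be the only vote, so that the optimal rankings are its linear extensions. Give tokens weight $1$. Give each $z_i$ weight $W$, where $W$ is $r^2$ times the square of the number of tokens. This exceeds the total possible contribution of token pairs. Let $o$ be the number of open pairs, and use the target $Woh^2+d_0$.

A tuple that reaches the target must have $I_p=1$ in exactly $h$ rankings for every open $p$, since any deviation loses at least $W$. By (2) and connectivity, these are the same $h$ rankings for all $p$. The tuple is therefore a lifted split tuple whose tokens have diversity at least $d_0$. Conversely, every such tuple reaches the target.

For the width of the expansion, take for each $i$ a run of $W$ bags. Each contains the tokens with $i-5D\le\mathrm{row}(x)\le i$ and a different copy of $z_i$. This is a path decomposition of width $O(k)$. Choose $k$ to be a sufficiently small constant fraction of $w$. Lemmas 1, 5 and 6 now prove Theorem 4 for one partial vote.

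### 5.4 Linear Votes

Let a set $V$ be partitioned into *layers* $V_0,V_1,\dots$. A pair is *near* if it lies within one layer or two consecutive layers. A ranking is *layered* if $V_i$ precedes $V_j$ whenever $j\ge i+2$. A *local function* of a ranking is a constant plus an integer combination of indicators $[x<y]$ of near pairs.

**Lemma 7.** *Suppose that the layers have size at most $q$, and let $\varphi$ be a local function. Give weight $W$ to some heavy elements, whose layer indices pairwise differ by at least three, and weight $1$ to all others. One can construct an even number of linear votes such that:*

1. *the rankings of minimum weighted score are exactly the minimizers of $\varphi$ among layered rankings;*
2. *the expansion has unanimity width at most $5q$.*

*The construction takes time polynomial in $|V|$, $W$ and the absolute values of the coefficients.*

*Proof.* For each residue modulo $3$, cut the sequence of layers after the indices with that residue. This gives windows of at most three layers. Take four votes that list these windows in order. The first two are opposite to each other within every window. The other two list the layers of each window in decreasing order, and are opposite to each other within every layer. Call the twelve votes obtained from the three residues a *packet*.

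Pairs within a layer have margin $0$ in a packet. For $x\in V_i$ and $y\in V_j$ with $i<j$, a residue adds $4$ to the margin of $(x,y)$ if it separates them, and $-2$ otherwise. So the margin is $0$ if $j=i+1$ and $6$ if $j=i+2$. If $j\ge i+3$, the pair is unanimous.

A near pair $(x,y)$ lies within a window for some residue. Choose the first two votes of that residue so that $x,y$ are consecutive, and exchange them in the vote where $y$ comes first. The modified packet has margin $2$ on $(x,y)$ and is otherwise unchanged.

Write $\varphi=\text{const}+\sum a_{xy}[y<x]$ with all $a_{xy}\ge0$. For each near $(x,y)$, take $Wa_{xy}/(\omega(x)\omega(y))$ packets modified for $(x,y)$. This is an integer because at most one of $x,y$ is heavy. Near pairs now contribute $2W\varphi$ plus a constant to the weighted score. Add $1+W\sum a_{xy}$ unmodified packets. Then every ranking that is not layered is worse than every layered one, which proves statement 1.

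In the expansion, all copies of heavy elements are unanimously ordered among themselves. Let bag $i$ consist of the non-heavy elements of $V_{i-2},\dots,V_{i+2}$. If $V_i$ contains a heavy element, repeat this bag $W$ times and add a different copy each time. This proves statement 2. ∎

We apply the lemma to the elements of $P$. Put a token $x$ in layer $\lfloor\mathrm{row}(x)/(6D)\rfloor$ and $z_i$ in layer $\lfloor i/(6D)\rfloor$. The layers have size $O(k)$, open pairs are near, and $V_i<_PV_j$ whenever $j\ge i+2$. Let $M$ exceed the number of steps, and put
$$\varphi=M\sum_{x<_Py\text{ near}}[y<x]\ +\sum_{\text{steps }(p,p')}(I_{p'}-I_p).$$
A layered ranking that does not extend $P$ has $\varphi>0$. By (2) and connectivity, an extension has $\varphi\ge0$, with equality exactly for lifted row rankings and lifted column rankings.

Make only $z_1$ heavy, with $W$ as in Section 5.3. The total weight $W'$ of the open pairs is at least $W$. A tuple with $j$ row rankings has weighted diversity $W'f(j)$ plus the diversity of its tokens. It reaches $W'h^2+d_0$ exactly when $j=h$ and its tokens have diversity at least $d_0$. Choosing $k$ as before and applying Lemmas 1, 5 and 6 completes the proof of Theorem 4. ∎

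## 6 An Exponential Lower Bound for Many Solutions

A tournament on $O(w)$ vertices holds only $O(w^2)$ bits. For larger $r$, we let each solution carry $\Omega(w)$ bits of its own. We decrease $\alpha$ if necessary.

**Theorem 8.** *Let $w$ be sufficiently large, let $3\le r\le2^{\alpha w}$, and let $\Phi$ be a 3-CNF formula of size at most $\alpha rw$. In time $(rw)^{O(1)}$ one can construct an instance of Diverse-KRA with linear votes, $r$ solutions, $\delta=0$ and unanimity width at most $w$ that is a YES-instance if and only if $\Phi$ is satisfiable.*

*Proof.* Let $k$ be a small constant fraction of $w$, and let $\lambda=\lceil\log r\rceil$. The standard linear-size reduction turns $\Phi$ into a graph that is 3-colourable if and only if $\Phi$ is satisfiable. For small $\alpha$, we may take its vertex set to be a subset of $[\lfloor r/3\rfloor]\times[k]$. Let $E$ be its edge set.

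*Records and tests.* A *record* consists of an address $a\in\{0,1\}^\lambda$ and $k$ colours. The colours are given by bits $y_{i,c}$, for $i\in[k]$ and $c\in[3]$, with $\sum_cy_{i,c}=1$. Fix distinct addresses $a_1,\dots,a_r$ by taking $\lceil r/2\rceil$ complementary pairs and dropping one address if $r$ is odd.

A *test* computes output bits from a record. We use two kinds.

- For each $j\in[r]$, take $R=r^2|E|+1$ copies of the *address test* with output $[a=a_j]$.
- For each edge $\{(j,i),(j',i')\}$, take one *edge test* with the three outputs
$$([a=a_j]\wedge y_{i,c})\vee([a=a_{j'}]\wedge y_{i',c}),\qquad c\in[3].$$

Given $r$ records, a bit *earns* $f(s)$ if it equals $1$ for exactly $s$ of them. Let $H$ be the sum, over all tests, of the earnings of the test's outputs and of all record bits. In each test the record bits earn at most
$$H_0=\lambda\lfloor r^2/4\rfloor+k\max_{s_1+s_2+s_3=r}\bigl(f(s_1)+f(s_2)+f(s_3)\bigr),$$
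where the maximum is over non-negative integers. Put
$$H^*=(rR+|E|)H_0+Rr(r-1)+2(r-1)|E|.$$
We claim that $H\ge H^*$ is attainable if and only if the graph is 3-colourable.

Suppose that $s_j$ records have address $a_j$. Then $\sum_jf(s_j)\le(r-1)\sum_js_j\le r(r-1)$, with equality throughout only if all $s_j=1$. If equality fails, the address tests lose at least $R$, which is more than all edge outputs can earn. So $H\ge H^*$ forces one record for each address.

Give vertex $(j,i)$ the $i$th colour of the record with address $a_j$. The outputs of an edge test earn $2f(1)=2(r-1)$ if the ends have different colours. Otherwise they earn $f(1)$ or $f(2)$, which is less. Hence the colouring is proper.

Conversely, a proper colouring prescribes the $i$th colour in at most $\lfloor r/3\rfloor$ records. Complete the records so that, for each $i$, every colour occurs $\lfloor r/3\rfloor$ or $\lceil r/3\rceil$ times. The address bits are balanced by construction. So the record bits earn $H_0$, and $H=H^*$. This proves the claim.

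*Quadratic constraints.* Give each test three consecutive *stages*, numbered from $1$ onward, each with $p=O(k+\lambda)$ Boolean variables. Every stage contains a copy of the record. The first stage of a test also contains the gates of a circuit of size $O(\lambda)$ that computes its outputs. The second contains copies of the outputs. All unused variables are fixed to $0$.

Each of these requirements is the zero set of a quadratic polynomial that is non-negative on Boolean inputs. We use $v$ for $v=0$, $(v-v')^2$ for copying, $(\sum_cy_{i,c}-1)^2$ for colours, and the standard penalty $uv-2ux-2vx+3x$ for $x=u\wedge v$. Negation is the substitution $1-v$. Let $Q$ be the sum of these polynomials. Each monomial lies within two consecutive stages, and the zeros of $Q$ correspond bijectively to records.

*Encoding by rankings.* Take a reference chain made of segments $0,1,\dots$, up to the number of stages. Segment $i$ starts with an element $z_i$, followed by $2p$ *gaps*. Each gap is delimited by its own two consecutive chain elements. Every variable becomes a further candidate. The $j$th variable of stage $i$ has value $0$ if it lies in gap $j$ of segment $i-1$, and value $1$ if it lies in gap $p+j$ of segment $i$.

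Let layer $V_i$ consist of segment $i$ and the variables of stage $i$. Then $|V_i|\le5p+1$, and every assignment is encoded by a unique ranking, which is layered. In this ranking, a variable $v$ of stage $i$ has value $[z_i<v]$.

Suppose that $u$ and $v$ belong to the same stage or to consecutive stages, with $u$ first in the order by stage and index. Their gaps alternate as $u=0$, $v=0$, $u=1$, $v=1$. Hence
$$uv=u-[v<u].$$
It follows that $Q$ agrees on these rankings with a local function $\varphi_3$.

Let $\varphi_1$ count the consecutive pairs of the reference chain that are out of order. When $\varphi_1=0$, membership of $v$ in the gap between $x$ and $x'$ is the local function $[x<v]-[x'<v]$. So there is a local function $\varphi_2$ that, when $\varphi_1=0$, counts the variables lying in neither of their gaps. For a sufficiently large, polynomially bounded $M$, the layered minimizers of $M^2\varphi_1+M\varphi_2+\varphi_3$ are exactly the encodings of the zeros of $Q$.

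Apply Lemma 7 to this function. Make $z_i$ heavy, with weight $W=r^2|V|^2$, whenever stage $i$ is the second stage of a test. The only candidates that can change sides of $z_i$ are the variables of stage $i$. The weighted diversity of $r$ optimal rankings is therefore $WH$ plus a non-negative amount smaller than $W$. It is at least $WH^*$ exactly when $H\ge H^*$.

The width is $O(k+\lambda)$, which is at most $w$ for suitable constants. Lemma 1 finishes the proof. ∎

**Corollary 9.** *Assume ETH. There is a constant $\gamma>0$ with the following property. Let $r(\cdot)$ be computable in time polynomial in $w+r(w)$, with $r(w+1)\le3r(w)$. Consider Diverse-KRA with $\delta=0$, unanimity width at most $w$, and $r=r(w)$.*

1. *If $r(w)\le w$ and $r(w)\equiv2\pmod4$ for all large $w$, there is no algorithm with running time $2^{\gamma\min\{rw\log w,\,w^2\}}(nm)^{O(1)}$. This holds both for one partial vote and for linear votes.*
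2. *If $3\le r(w)\le2^{\alpha w}$ for all large $w$, there is no algorithm with running time $2^{\gamma rw}(nm)^{O(1)}$ for linear votes.*

*Proof.* Let $\Lambda(w)$ be the expression multiplying $\gamma$. For large $w$ we have $\Lambda(w)\le4\Lambda(w-1)$. Given a formula of large size $N$, take the least $w$, above a fixed threshold, with $\alpha\Lambda(w)\ge N$. Then $r,w\le\Lambda(w)\le4N/\alpha$. By Theorem 4 or Theorem 8, the algorithm would decide satisfiability in time $2^{4\gamma N/\alpha}N^{O(1)}$. This contradicts ETH when $\gamma<\alpha\gamma_0/4$. ∎

The constant $\gamma$ does not depend on $r$. Taking $r$ constant therefore shows that, under ETH, the bound $(w!)^{O(r)}$ of [2] can be improved neither to $(w!)^{o(r)}$ nor to $2^{O(rw)}$ in general. The case of two solutions and one vote, together with Theorem 3, gives the following.

**Corollary 10.** *The linear extension diameter of an $n$-element partial order whose cocomparability graph has pathwidth $w$ can be computed in time $2^{O(w\log w)}n^{O(1)}$. Unless ETH fails, it cannot be computed in time $2^{o(w\log w)}n^{O(1)}$.*

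## 7 Conclusion

Under ETH, diverse Kemeny rankings are harder to find than distinct ones. Two rankings already require factorial dependence on the unanimity width. For $r\equiv2\pmod4$, the exponent then grows by $\Theta(w\log w)$ per ranking until $r$ reaches $w/\log w$. From $r=w\log w$ on, $O(w)$ per ranking suffices, and this is optimal up to $r=2^{\alpha w}$.

We have not determined the exponent when $r$ is within a logarithmic factor of $w$. At $r\approx w$, the question is whether an instance can usefully store the sizes of the margins among the solutions, in addition to their signs. Our factorial bound also needs $r/2$ to be odd, and our reductions for linear votes use polynomially many voters. It remains open whether these two restrictions can be removed.
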